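# The Low-Degree Threshold for Recovery in Group Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In group testing we must identify $k=n^\theta$ defective items out of $n$ from pooled tests. For the standard random designs, about $k\ln(n/k)/\ln 2$ tests determine almost all the defectives, but the known efficient decoders need $k\ln(n/k)/\ln^2 2$. Whether this gap is inherent is an open question. The known low-degree lower bounds concern an easier detection problem and match the algorithms only as $\theta\to0$.

We settle the question for low-degree estimators at every $\theta\in(0,1)$, for both Bernoulli and constant-column designs. Below the constant $1/\ln^2 2$, estimators of degree $n^{\Omega(1)}$ do asymptotically no better than declaring every item non-defective. We also give a polynomial-time decoder for the Bernoulli design that recovers the defective set exactly down to the low-degree threshold, whenever the number of tests is above the information-theoretic threshold for exact recovery. It attains the Bernoulli capacity for $\theta\ge0.446$, which answers a question of Aldridge.

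## 1 Introduction

Group testing is the problem of finding a small set of defective items using tests that report whether a pool contains a defective. It is the same problem as learning a sparse monotone disjunction from labeled examples.

Fix $\theta\in(0,1)$ and $c>0$. There are $n$ items, of which a uniformly random set $S$ of size $k=\lfloor n^\theta\rfloor$ is defective. Let $x\in\{0,1\}^n$ be the indicator of $S$. We perform
$$T=\lfloor c\,k\ln(n/k)\rfloor$$
tests. Item $i$ joins a set of tests $A_i\subseteq[T]$, called its *column*. The decoder sees all the columns and the set of positive tests
$$Y=\bigcup_{i\in S}A_i .$$

**Definition.** Fix $\nu>0$ and let $\Delta=\nu T/k$. A design is *regular with load $\nu$* if the columns are i.i.d. and independent of $S$, their law is invariant under permutations of $[T]$, and $\mathbb E\big||A_1|-\Delta\big|=o(\Delta)$.

The standard random designs are regular. In the *Bernoulli design*, each item joins each test independently with probability $\nu/k$. In the *constant-column* and *near-constant-column designs*, each item draws $\lfloor\Delta\rfloor$ tests without and with replacement, respectively.

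For these designs with $\nu=\ln2$, exhaustive search finds all but $o(k)$ defectives once $c>1/\ln2\approx1.44$ (see [4, 6]). The known efficient decoders need $c$ to exceed
$$c_{\rm alg}(\nu)=\frac{1}{\nu\ln\frac{1}{1-e^{-\nu}}}\ \ge\ c_{\rm alg}(\ln 2)=\frac1{\ln^22}\approx2.08 .$$
Iliopoulos and Zadik [9] asked whether this gap is inherent, and gave evidence that it is not. Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein, and Zadik [6] gave evidence that part of it is inherent when $\theta$ is small. Their bound falls short of $1/\ln^22$ for every $\theta>0$.

**Our contributions:**

- We show that $c_{\rm alg}(\nu)$ is the exact threshold for low-degree recovery, for every regular design and every $\theta\in(0,1)$ (Theorem 1). The result is unconditional. As usual for low-degree bounds, it concerns a class of estimators and is not a proof of hardness for all polynomial-time algorithms.

- We give a polynomial-time decoder for exact recovery in the Bernoulli design. It succeeds as soon as $c$ exceeds both $c_{\rm alg}(\nu)$ and an information-theoretic bound (Theorem 6). The same guarantee holds for a reweighted linear program (Theorem 8).

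- Aldridge [1] asked whether any practical decoder attains the capacity of the Bernoulli design for $\theta<1/2$. Ours does for $\theta\ge\theta^*\approx0.4451$. For $\theta<\theta^*$ the capacity lies beyond the low-degree threshold (Corollary 7).

## 2 Background and Related Work

See [4] for a survey of group testing. The *rate* of a scheme is the limit of $\log_2\binom nk/T$, which equals $1/(c\ln2)$. For exact recovery with the Bernoulli design, the best rate of any decoder is [1, 14]
$$C(\theta)=\frac1{\ln2}\max_{\nu>0}\min\Big\{h(e^{-\nu}),\ \nu e^{-\nu}\frac{1-\theta}{\theta}\Big\},\tag{1}$$
where $h$ is the binary entropy in nats.

The efficient DD decoder [3] has rate $\frac1{e\ln2}\min\{1,\frac{1-\theta}\theta\}$, which is $0.531$ for $\theta\le1/2$. The linear programming decoder of [13] has the same guarantee [2]. Separate decoding of items [15] has rate $\ln2\approx0.693$ for approximate recovery. For exact recovery it improves on DD only for very small $\theta$, and approaches $\ln2$ as $\theta\to0$.

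With near-constant columns, DD has rate $\ln2$ for $\theta\le1/2$ [10]. Spatially coupled designs can be decoded efficiently at the optimal rate [5], but they are not regular.

The closest work to ours is [6], which determines the low-degree threshold for *detection*, that is, for distinguishing a group testing instance from noise. This threshold tends to $1/\ln^22$ as $\theta\to0$ and drops below $1/\ln2$ as $\theta$ grows. Detection is easy above it, so that approach cannot locate the threshold for recovery. Lovig and Zadik [12] prove lower bounds for a class of Markov chains, again for small $\theta$.

Low-degree lower bounds for estimation were introduced by Schramm and Wein [16] and sharpened for several models by Sohn and Wein [17]. Our Lemma 2 adapts the argument of [16], which uses Jensen's inequality to reduce the problem to a bound on cumulants. Our notion of degree is the coordinate degree of [8, 11].

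The new work is in bounding the cumulants. Given $Y$, the defective columns are conditioned on an event of exponentially small probability, so even disjoint columns are dependent. Moments that nearly factorize are known to give small cumulants (see Féray [7]). We obtain a version that holds up to polynomial order by extending the moments to a holomorphic function on a large polydisc. The extension uses a theorem of Vatutin and Mikhailov [18] on occupancy counts, which we reprove.

## 3 The Low-Degree Threshold

By symmetry it suffices to estimate the status $x_1$ of the first item.

**Definition.** An estimator $f$ has *degree at most $D$* if
$$f=\sum_{I\subseteq\{2,\dots,n\},\ |I|\le D}f_I\big(Y,A_1,(A_i)_{i\in I}\big)$$
for arbitrary real functions $f_I$.

This class contains every polynomial of degree $D$ in the entries of the test matrix, with coefficients that may depend arbitrarily on the outcomes. The trivial estimator $f=0$ has mean squared error $k/n$.

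**Theorem 1.** *Fix $\theta\in(0,1)$, $c>0$, and a regular design with load $\nu$.*

*(a) If $c<c_{\rm alg}(\nu)$, there is $\delta>0$ such that*
$$\inf_{\deg f\le n^\delta}\mathbb E(f-x_1)^2=(1-o(1))\,\frac kn .$$

*(b) If $c>c_{\rm alg}(\nu)$, some $f$ of degree $0$ has $\mathbb E(f-x_1)^2=o(k/n)$.*

### 3.1 Proof of Theorem 1

Write $\pi=1-e^{-\nu}$ and $(z)_j=z(z-1)\cdots(z-j+1)$. Note that $\Delta=(c\nu+o(1))\ln(n/k)$. All estimates are for sufficiently large $n$.

**Revealing the heavy items.** Fix a small $\varepsilon>0$ and let $d=\lfloor(1+\varepsilon)\Delta\rfloor$. An item is *heavy* if $|A_i|>d$ and *light* otherwise. Let $\mathcal H$ consist of the set of heavy items, their columns, and their statuses. We use the following notation.

- $Q$ is the law of a column conditioned on being light.
- $k'$ and $n'$ are the numbers of light defectives and light non-defectives.
- $\Omega$ is the set of tests that contain no heavy defective, and $T'=|\Omega|$.
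- $U=Y\cap\Omega$ and $M=|U|$.

Given $\mathcal H$, the light columns are i.i.d. with law $Q$, and the light defectives form a uniform $k'$-subset of the light items.

Regularity implies that an item is heavy with probability $o(1)$ and that $\mathbb E\big[|A_1|\mathbf 1\{|A_1|>d\}\big]=o(\Delta)$. Hence $\mathbb E_{s\sim Q}|s|=(1+o(1))\Delta$. By Markov's inequality there is a sequence $\zeta\to0$ such that, with probability $1-o(1)$,
$$k'\ge(1-\zeta)k,\qquad n'\ge n/2,\qquad T'\ge(1-\zeta)T .$$
We then call $\mathcal H$ *typical*.

Given a typical $\mathcal H$, each test of $\Omega$ is positive with probability $\pi+o(1)$. Changing one light column changes $M$ by at most $d$, so $\operatorname{Var}M\le kd^2=o(T^2)$. Thus $M/T'$ and $|Y|/T$ both converge to $\pi$ in probability.

**Part (b).** Let $f$ be the indicator that $A_1\subseteq Y$, $|A_1|\ge(1-\varepsilon)\Delta$, and $|Y|\le(\pi+\varepsilon)T$. Given $x_1=1$, we have $f=1$ with probability $1-o(1)$. Given $x_1=0$, the column $A_1$ is independent of $Y$, so $f=1$ with probability at most $(\pi+\varepsilon)^{(1-\varepsilon)\Delta}$. This is $o(k/n)$ when $c>c_{\rm alg}(\nu)$ and $\varepsilon$ is small.

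**Part (a).** Since $c<c_{\rm alg}(\nu)$, we can choose $\varepsilon$ and $a>0$ so that
$$\frac kn(\pi-\varepsilon)^{-d}\le n^{-a}.\tag{2}$$
Set
$$\delta=\frac{\min\{a,\theta\}}{14},\qquad D=\lfloor n^\delta\rfloor,\qquad J=D+1,\qquad P=Jd,\qquad R=\frac{\sqrt k}{P^3}.$$
Then $P\to\infty$ and $P\le\min\{n^{a/13},k^{1/10}\}$.

List the columns of the light defectives in random order as $W_1,\dots,W_{k'}$. For $s_1,\dots,s_j$ in the support of $Q$, define
$$\rho(s_1,\dots,s_j)=(k')_j\,\Pr[W_1=s_1,\dots,W_j=s_j\mid\mathcal H,Y],\qquad\rho(\emptyset)=1 .$$
Write $s_I=(s_i)_{i\in I}$. The corresponding cumulants are
$$\kappa(s_0,\dots,s_m)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}\rho(s_I),\tag{3}$$
where $\mathcal P$ ranges over the partitions of $\{0,\dots,m\}$.

We use two standard algebraic properties of (3). The first is
$$\rho(s_0,\dots,s_m)=\sum_{I\subseteq[m]}\kappa(s_0,s_I)\,\rho(s_{[m]\setminus I}).\tag{4}$$
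The second is that (3) vanishes if there is a nonempty proper subset $C$ of $\{0,\dots,m\}$ with $\rho(s_I)=\rho(s_{I\cap C})\rho(s_{I\setminus C})$ for all $I$. Both hold for any complex-valued set function that equals $1$ on the empty set.

Define
$$\Sigma=\sum_{m=0}^D\frac1{m!\,(n')_{m+1}}\sum_{s_0,\dots,s_m}\frac{\kappa(s_0,\dots,s_m)^2}{Q(s_0)\cdots Q(s_m)} .$$
For a tuple of columns, let $u(I)=\big|\Omega\cap\bigcup_{i\in I}s_i\big|$. Part (a) is a consequence of three lemmas.

**Lemma 2.** *Condition on $(\mathcal H,Y)$, where $\mathcal H$ is typical and item $1$ is light. Every $f$ of degree at most $D$ satisfies*
$$\mathbb E[fx_1]^2\le\frac{\Sigma}{k'+n'}\,\mathbb E[f^2].$$

**Lemma 3.** *With probability $1-o(1)$, the pair $(\mathcal H,Y)$ is* good*, in the following sense.*

1. *$\mathcal H$ is typical, and $\lambda:=T'/M\le1/(\pi-\varepsilon)$.*
2. *There is a function $H$, holomorphic near $\{(z,w)\in\mathbb C^2:|z|,|w|\le R\}$ and bounded by $2P$ on this polydisc, such that $H(0,0)=1$ and, whenever $|I|\le J$,*
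$$\rho(s_I)=\lambda^{u(I)}\,H\big(|I|,u(I)\big)\prod_{i\in I}k'Q(s_i)\mathbf 1\{s_i\subseteq Y\}.\tag{5}$$

**Lemma 4.** *If $(\mathcal H,Y)$ is good, then $\Sigma\le k\,n^{-a/2}$.*

To deduce part (a), let $\mathcal G$ be the event that $(\mathcal H,Y)$ is good and item $1$ is light. Goodness does not change when the items are relabeled, so it is independent of $x_1$. Hence $\Pr[x_1=1,\ \mathcal G^c]=o(k/n)$. We apply Lemmas 2 and 4 on $\mathcal G$ and Cauchy–Schwarz on $\mathcal G^c$ to get
$$|\mathbb E[fx_1]|\le\Big(\sqrt{2n^{-a/2}k/n}+\sqrt{\Pr[x_1=1,\ \mathcal G^c]}\Big)\sqrt{\mathbb E f^2}=o\big(\sqrt{k/n}\big)\sqrt{\mathbb Ef^2},$$
uniformly in $f$. Therefore $\mathbb E(f-x_1)^2=\mathbb Ef^2-2\mathbb E[fx_1]+k/n\ge(1-o(1))k/n$. ∎

*Proof of Lemma 2.* Under the conditioning, the light defectives are still a uniform $k'$-subset of the light items. The light non-defective columns are i.i.d. with law $Q$ and are independent of the defective columns.

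Averaging $f$ over permutations of the light items other than $1$ preserves $\mathbb E[fx_1]$ and does not increase $\mathbb Ef^2$. We may thus assume that $f$ is symmetric in these items. For each value of $A_1$, take the Hoeffding decomposition with respect to $Q$:
$$f=\sum_{m=0}^D\ \sum_{|I|=m}f_m(A_1;A_I).$$
Here $I$ ranges over sets of light items other than $1$. The kernel $f_m$ is symmetric in its last $m$ arguments and has $Q$-mean zero in each of them. The identity holds pointwise on the support of $Q$.

In $\mathbb E[fx_1]$, every term in which $I$ contains a non-defective vanishes. So
$$(k'+n')\,\mathbb E[fx_1]=\sum_{m=0}^D\frac1{m!}\sum_{s_0,\dots,s_m}\rho(s_0,\dots,s_m)f_m(s_0;s_1,\dots,s_m).$$
Define
$$g_m(s_0;s_1,\dots,s_m)=\sum_{j=0}^{D-m}\frac1{j!}\sum_{w_1,\dots,w_j}\rho(w_1,\dots,w_j)\,f_{m+j}(s_0;s_1,\dots,s_m,w_1,\dots,w_j).$$
Substituting (4) and using symmetry gives
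$$(k'+n')\,\mathbb E[fx_1]=\sum_{m=0}^D\frac1{m!}\sum_{s_0,\dots,s_m}\kappa(s_0,\dots,s_m)\,g_m(s_0;s_1,\dots,s_m).\tag{6}$$

Now suppose $x_1=0$. The conditional expectation of $f$, given $S$ and the non-defective columns, is $\sum_m\sum_{|I|=m}g_m(A_1;A_I)$, where $I$ now ranges over sets of light non-defectives other than $1$. These terms are orthogonal, because $g_m$ has $Q$-mean zero in each of its last $m$ arguments. By Jensen's inequality,
$$(k'+n')\,\mathbb Ef^2\ge\sum_{m=0}^D\frac{(n')_{m+1}}{m!}\sum_{s_0,\dots,s_m}Q(s_0)\cdots Q(s_m)\,g_m(s_0;s_1,\dots,s_m)^2.\tag{7}$$
The lemma follows by applying Cauchy–Schwarz to (6) with the weights in (7). ∎

Lemma 3 needs a smoothness estimate for the size of a random union. Let $\nabla\psi(z)=\psi(z+1)-\psi(z)$.

**Lemma 5.** *Take independent uniform subsets of a $t$-element set, with prescribed sizes $d_i=O(\ln t)$ such that $\xi=\sum_id_i/t\in[\nu/2,2\nu]$. Let $Z$ be the size of their union. There is $C=C(\nu)$ such that for large $t$, all $1\le b\le\sqrt t$, and all $\psi:\mathbb Z\to[-1,1]$,*
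$$|\mathbb E\,\nabla^b\psi(Z)|\le(Cb/t)^{b/2}.$$

*Proof of Lemma 5.* Let $Z'=t-Z$. Counting sets of $j$ uncovered elements gives
$$y^t\,\mathbb E(1+1/y)^{Z'}=\sum_j\binom tj y^{t-j}\prod_i\frac{(t-j)_{d_i}}{(t)_{d_i}} .$$
The right side is obtained from $(1+y)^t$ by applying the operators $y^{d_i}\partial_y^{d_i}/(t)_{d_i}$. By Rolle's theorem it has only real roots. Hence the probability generating function of $Z'$ has only real roots. It follows that $Z'$, and therefore $Z$, is distributed as a sum of independent Bernoulli variables. This is the theorem of [18].

One given element is uncovered with probability $\alpha=\prod_i(1-d_i/t)=e^{-\xi+o(1)}$. Two given elements are both uncovered with probability
$$\alpha^2\prod_i\Big(1-\frac{d_i}{(t-1)(t-d_i)}\Big)\ge\alpha^2\Big(1-\frac{\xi+o(1)}{t-1}\Big).$$
Since $e^{-\xi}(1+\xi)<1$, we get $\operatorname{Var}Z\ge t\alpha\big(1-\alpha(1+\xi+o(1))\big)\ge c_0t$ for some $c_0=c_0(\nu)>0$.

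Split the Bernoulli variables into $b$ groups, each of variance at least $c_0t/(2b)$. The sum of a group has a unimodal mass function with maximum $O(\sqrt{b/t})$. The first difference of this mass function therefore has $\ell_1$ norm $O(\sqrt{b/t})$. The $b$-th difference of the mass function of $Z$ is the convolution of these $b$ first differences. Summation by parts finishes the proof. ∎

*Proof of Lemma 3.* We have already shown that the first property holds with probability $1-o(1)$. Fix a typical $\mathcal H$.

Let $B_r$ be the part of $\Omega$ covered by $r$ independent columns with law $Q$. For a fixed set $V\subseteq\Omega$ of size $u$ and an integer $\mu$, put
$$F_\mu(j,u)=\Pr\big[\,|V\cup B_{k'-j}|=\mu\,\big],\qquad 0\le j\le J,\quad0\le u\le jd .$$
In particular $F_\mu(0,0)=\Pr[M=\mu\mid\mathcal H]$. We interpolate $F_\mu$ by a polynomial, first in $u$ and then in $j$. Write $\|g\|_r=\max_{|u|\le r}|g(u)|$ for complex $u$, and let $R_0=\sqrt k/P$.

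*Step 1: interpolation in $u$.* Let $B=B_{k'-J}$. Newton's formula gives
$$\psi(|V\cup B|)=\sum_b\binom{|V\setminus B|}{b}\nabla^b\psi(|B|).$$
The binomial coefficient counts the $b$-subsets of $V$ that avoid $B$. Let $E_b$ be the event that a fixed $b$-subset of $\Omega$ avoids $B$. By symmetry, for $u\le P$,
$$\mathbb E\,\psi(|V\cup B|)=\sum_{b=0}^{P}\binom ub\,\mathbb E\big[\mathbf 1_{E_b}\nabla^b\psi(|B|)\big].$$
Let $h_{\mu,b}$ be the last expectation when $\psi$ is the indicator of $\mu$. Then the polynomial $G_\mu(u)=\sum_{b\le P}\binom ubh_{\mu,b}$ equals $F_\mu(J,u)$ for $u=0,\dots,P$.

To bound the coefficients, take $\psi(\mu)=\operatorname{sign}h_{\mu,b}$. Condition on $E_b$ and on the number of tests that each column has in $\Omega$. The parts of the columns in $\Omega$ are then independent uniform subsets of a set of size $t=T'-b\ge k$.

Before conditioning on $E_b$, Hoeffding's inequality shows that these sizes satisfy the hypothesis of Lemma 5 except with probability $e^{-c_1k}$, for a constant $c_1>0$. The exceptional sizes contribute at most $2^be^{-c_1k}\le k^{-b/2}$. Hence, for a constant $C'$,
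$$\sum_\mu|h_{\mu,b}|\le(C'P/k)^{b/2},\qquad0\le b\le P .$$
For $|u|\le R_0$ we have $\big|\binom ub\big|\le(2R_0)^b/b!$. Therefore
$$\sum_\mu\|G_\mu\|_{R_0}\le\exp\big(2\sqrt{C'/P}\big)\le2.\tag{8}$$

*Step 2: interpolation in $j$.* A column with $\ell$ tests in $\Omega$ meets $V$ in exactly $i$ tests with probability
$$p_{\ell,i}(u)=\binom\ell i\frac{(u)_i\,(T'-u)_{\ell-i}}{(T')_\ell}.$$
These are polynomials in $u$, and their sum over $i$ is identically $1$. Define an operator on polynomials by
$$(\mathcal Kg)(u)=\mathbb E_\ell\sum_{i=0}^\ell p_{\ell,i}(u)\,g(u+\ell-i),$$
where $\ell=|s\cap\Omega|$ for $s\sim Q$. Adding columns to $V$ one at a time shows that $F_\mu(j,u)=(\mathcal K^{J-j}G_\mu)(u)$. So the polynomial
$$\widehat F_\mu(j,u)=\sum_{b=0}^J\binom{J-j}{b}\big((\mathcal K-1)^bG_\mu\big)(u)$$
agrees with $F_\mu$ at all integers $0\le j\le J$ and $0\le u\le jd$.

For complex $|u|\le R_0$, the binomial theorem gives
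$$\sum_i|p_{\ell,i}(u)|\le\Big(\frac{T'+2R_0+d}{T'-d}\Big)^{\ell}\le2 .$$
Let $\gamma=R_0/(2J)$, which is at least $2d$. If $\gamma\le r\le R_0$ and $|u|\le r-\gamma$, Cauchy's estimate gives $|g(u+\ell-i)-g(u)|\le(2d/\gamma)\|g\|_r$. Hence
$$\|(\mathcal K-1)g\|_{r-\gamma}\le\frac{4d}\gamma\|g\|_r=\frac{8P}{R_0}\|g\|_r .$$
We can apply this up to $J$ times while keeping the radius at least $R_0/2\ge R$. For complex $|j|\le R$ we have $\big|\binom{J-j}b\big|\le(2R)^b/b!$. Together with (8), this yields
$$\sum_\mu\ \max_{|j|,|u|\le R}|\widehat F_\mu(j,u)|\le2\exp(16PR/R_0)=2e^{16/P}\le4 .$$
The values $\mu$ for which the maximum exceeds $P\,F_\mu(0,0)$ therefore have total probability at most $4/P$. So, with probability $1-o(1)$, the observed value $M$ satisfies
$$\max_{|j|,|u|\le R}|\widehat F_M(j,u)|\le P\,F_M(0,0).\tag{9}$$

*Step 3: the moments.* Let $j=|I|$, $V=\Omega\cap\bigcup_{i\in I}s_i$, and $u=|V|$. If some $s_i\not\subseteq Y$, then $\rho(s_I)=0$. Otherwise $V\subseteq U$, and symmetry gives
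$$\Pr[V\cup B_{k'-j}=U]=\frac{F_M(j,u)}{\binom{T'-u}{M-u}},\qquad\Pr[B_{k'}=U]=\frac{F_M(0,0)}{\binom{T'}M}.$$
By Bayes' rule,
$$\rho(s_I)=(k')_j\,\frac{(T')_u}{(M)_u}\,\frac{F_M(j,u)}{F_M(0,0)}\prod_{i\in I}Q(s_i).$$

Let $e_X(z)=\Gamma(X+1)/\big(X^z\,\Gamma(X+1-z)\big)$, so that $(X)_z=X^ze_X(z)$ for integers $z$. For $X\ge k/2$ and complex $|z|\le R$, Stirling's formula gives $\ln e_X(z)=O(R^2/X)=o(1)$. This applies to $X=k'$, $T'$, and $M$. The function
$$H(z,w)=\frac{e_{k'}(z)\,e_{T'}(w)}{e_M(w)}\cdot\frac{\widehat F_M(z,w)}{F_M(0,0)}$$
satisfies (5) and $H(0,0)=1$. By (9) it is bounded by $2P$ on the polydisc. ∎

*Proof of Lemma 4.* Define
$$\widetilde Q(s)=Q(s)\,\lambda^{|s\cap\Omega|}\,\mathbf 1\{s\subseteq Y\}.$$
A uniform $\ell$-subset of $\Omega$ lies in $U$ with probability at most $\lambda^{-\ell}$. So $\widetilde Q$ has total mass at most $1$. It is invariant under permutations of $U$, and $\widetilde Q\le\lambda^dQ$.

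Fix $s_0,\dots,s_m$ with $m\le D$. Join two indices if their columns share a test in $\Omega$, and let $C_1,\dots,C_q$ be the components of this graph. Put $\tau=R/P=\sqrt k/P^4\ge1$. We claim that
$$|\kappa(s_0,\dots,s_m)|\le(2P^2k)^{m+1}\,\tau^{-(q-1)}\prod_{i=0}^m\widetilde Q(s_i).\tag{10}$$

For $t\in\mathbb C^q$ with all $|t_l|\le\tau$, define $\rho_t(s_I)$ by replacing the factor $H(|I|,u(I))$ in (5) with
$$H\Big(\sum_lt_l\,|I\cap C_l|,\ \sum_lt_l\,u(I\cap C_l)\Big).$$
Both arguments have modulus at most $\tau P=R$. Since $u(I)=\sum_lu(I\cap C_l)$, we recover $\rho$ at $t=(1,\dots,1)$.

Let $\kappa_t$ be given by (3) with $\rho_t$ in place of $\rho$. It is holomorphic in $t$. We have $|\rho_t(s_I)|\le2P\prod_{i\in I}k\widetilde Q(s_i)$ and $\sum_{\mathcal P}(|\mathcal P|-1)!\le(m+1)^{m+1}\le P^{m+1}$. Therefore
$$|\kappa_t|\le(2P^2k)^{m+1}\prod_i\widetilde Q(s_i).$$
This proves (10) when $q=1$.

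Suppose $q\ge2$. If $t_l=0$, then $H(0,0)=1$ gives $\rho_t(s_I)=\rho_t(s_{I\cap C_l})\,\rho_t(s_{I\setminus C_l})$ for all $I$, so $\kappa_t=0$. Thus $\kappa_t/(t_1\cdots t_q)$ is holomorphic. By the maximum principle, its modulus at $(1,\dots,1)$ is at most $\tau^{-q}\max_t|\kappa_t|$. This proves (10).

Next we bound the mass of tuples with $q$ components. The $\widetilde Q$-mass of the columns that meet a given light column in $\Omega$ is at most $d^2/M$. A graph on $m+1$ vertices with $q$ components contains a forest with $m+1-q$ edges, and there are at most $(m+1)^{2(m+1-q)}$ such forests. Summing over the columns leaf by leaf, the tuples with $q$ components have $\widetilde Q^{\otimes(m+1)}$-mass at most
$$(P^2/M)^{m+1-q}\le\tau^{-2(m+1-q)} .$$
Combining this with (10) and $\widetilde Q\le\lambda^dQ$, and summing over $q$, we get
$$\sum_{s_0,\dots,s_m}\frac{\kappa(s_0,\dots,s_m)^2}{Q(s_0)\cdots Q(s_m)}\le(m+1)\,(4P^4k^2\lambda^d)^{m+1}\,(P^8/k)^m .$$

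Finally, $(n')_{m+1}\ge(n/4)^{m+1}$ and $(m+1)/m!\le2$, and (2) gives $k\lambda^d/n\le n^{-a}$. Since $P\le n^{a/13}$,
$$\Sigma\le32P^4k\,n^{-a}\sum_{m\ge0}\big(16P^{12}n^{-a}\big)^m\le k\,n^{-a/2}.\qquad∎$$

## 4 Exact Recovery Down to the Threshold

We now restrict to the Bernoulli design and ask for all of $S$. A test is *private* to a defective if that item is the only defective in the test. Exact recovery has a second obstacle, which is that some defective may have no private test. This happens below
$$c_{\rm mask}(\nu)=\frac{\theta}{(1-\theta)\,\nu e^{-\nu}} .$$

Algorithm 1 shows that there is no third obstacle. Its first stage is the separate decoding rule of [15]. Its second stage is one round of a clean-up rule of the kind used in [5] for spatially coupled designs.

> **Algorithm 1: Screen and Correct**
>
> Input: the columns $A_1,\dots,A_n$, the positive tests $Y$, the mean column size $\Delta$, and $\varepsilon>0$.
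>
> 1. Discard every item $i$ with $A_i\not\subseteq Y$.
> 2. Call a remaining item a *candidate* if $|A_i|\ge(1-\varepsilon)\Delta$.
> 3. Let $r=\lceil\sqrt{\ln n}\,\rceil$. Output every remaining item $i$ that lies in at least $r$ tests containing no candidate other than $i$.

**Theorem 6.** *Consider the Bernoulli design with load $\nu$.*

*(a) If $c>\max\{c_{\rm alg}(\nu),c_{\rm mask}(\nu)\}$ and $\varepsilon$ is a sufficiently small constant, Algorithm 1 outputs $S$ with probability $1-o(1)$.*

*(b) If $c<c_{\rm mask}(\nu)$, every decoder outputs $S$ with probability $o(1)$.*

Part (b) is the known obstruction behind (1) [1, 3], and we include its short proof. In terms of rates, define
$$R^*(\theta)=\frac1{\ln2}\max_{\nu>0}\min\Big\{\nu\ln\frac1{1-e^{-\nu}},\ \nu e^{-\nu}\frac{1-\theta}\theta\Big\}.$$

**Corollary 7.** *For Bernoulli designs, exact recovery is possible in polynomial time at every rate below $R^*(\theta)$. At every rate above $R^*(\theta)$ and every load $\nu$, either exact recovery is impossible or the conclusion of Theorem 1(a) holds. Moreover, $R^*(\theta)=C(\theta)$ if and only if*
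$$\theta\ge\theta^*=\Big(1+e\ln\frac e{e-1}\Big)^{-1}\approx0.4451 .$$

Taking $\nu=\ln2$ shows that $R^*(\theta)=\ln2$ for all $\theta\le1/(1+2\ln2)\approx0.419$. Taking $\nu=1$ shows that $R^*(\theta)$ exceeds the rate of DD for every $\theta<1/2$.

### 4.1 Proofs of Theorem 6 and Corollary 7

Let $p=\nu/k$ and $p'=p(1-p)^{k-1}$. The number of private tests of a defective is binomial with mean
$$Tp'=\big(c/c_{\rm mask}(\nu)+o(1)\big)\ln k .$$

*Proof of Theorem 6(a).* Let $Y_{\rm miss}$ be the union of the columns of the defectives that are not candidates. Let $Y_{\rm false}$ be the union of the columns of the non-defective candidates. We claim that there are constants $C,\eta,\beta>0$ such that, with probability $1-o(1)$:

1. Every column has size at most $C\ln n$, and $\big||Y|/T-\pi\big|\le\varepsilon$.
2. Every defective has at least $\eta\ln n$ private tests.
3. $|Y_{\rm miss}|\le kn^{-\beta}$ and $|Y_{\rm false}|\le kn^{-\beta}$.
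4. Every non-defective has fewer than $r$ tests in $Y_{\rm miss}$, and every defective has fewer than $r$ tests in $Y_{\rm false}$.

Property 1 follows from Chernoff bounds. For Property 2, a binomial variable with mean $\mu$ is at most $y<\mu$ with probability at most $e^{-\mu}(e\mu/y)^y$. Since $c>c_{\rm mask}(\nu)$, this is $o(1/k)$ for $\mu=Tp'$, $y=\eta\ln n$, and small $\eta$.

For Property 3, the expected number of defectives that are not candidates is at most $ke^{-\varepsilon^2\Delta/2}$. Given $Y$ with $|Y|\le(\pi+\varepsilon)T$, the expected number of non-defective candidates is at most $n(\pi+\varepsilon)^{(1-\varepsilon)\Delta}$. Since $c>c_{\rm alg}(\nu)$, both are at most $kn^{-2\beta}$ for small $\varepsilon$ and some $\beta>0$. Markov's inequality and Property 1 give the claim.

For Property 4, the set $Y_{\rm miss}$ depends only on the defective columns. A non-defective therefore has at least $r$ tests in it with conditional probability at most $(p|Y_{\rm miss}|)^r$. Given the defective columns and $|Y_{\rm false}|$, the set $Y_{\rm false}$ is a uniform subset of $Y$. A defective $i$ therefore has at least $r$ tests in it with conditional probability at most $(|A_i||Y_{\rm false}|/|Y|)^r$. Under the size bounds in Properties 1 and 3, both quantities are $o(1/n)$. A union bound proves Property 4.

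Now assume all four properties. A defective has at least $\eta\ln n-r\ge r$ private tests outside $Y_{\rm false}$. These contain no other candidate, so the defective is output.

Let $j$ be a non-defective with $A_j\subseteq Y$. Each of its tests contains a defective. If such a test contains no candidate other than $j$, it lies in $Y_{\rm miss}$. There are fewer than $r$ such tests, so $j$ is not output. ∎

*Proof of Theorem 6(b).* The expected number of defectives with no private test is $k(1-p')^T\to\infty$. Two given defectives both have none with probability $(1-2p')^T\le(1-p')^{2T}$. By Chebyshev's inequality, such a defective exists with probability $1-o(1)$.

With probability $1-o(1)$ over $Y$, each non-defective independently has $A_j\subseteq Y$ with probability $(1-p)^{T-|Y|}\ge1/k$. So the number of such items tends to infinity in probability. Exchanging any of them with a defective that has no private test leaves $Y$ unchanged. The posterior of $S$ is uniform on the $k$-sets that produce $Y$, so every decoder succeeds with probability $o(1)$. ∎

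*Proof of Corollary 7.* The two terms in the definition of $R^*$ are $1/c_{\rm alg}(\nu)$ and $1/c_{\rm mask}(\nu)$. The first two claims thus follow from Theorems 1 and 6.

For the last claim, we first compare the first terms of $R^*$ and $C$. We have $\ln(1/\pi)<e^{-\nu}/\pi$ and $0<\nu-\pi\le\nu\pi$. Hence
$$\nu\ln(1/\pi)<\pi\ln(1/\pi)+\nu e^{-\nu}=h(e^{-\nu}).\tag{11}$$
The second terms of $R^*$ and $C$ are equal. This common term is strictly unimodal in $\nu$, with its maximum at $\nu=1$. The condition $\theta\ge\theta^*$ says that at $\nu=1$ it is at most the first term of $R^*$. In that case $R^*$ and $C$ are both attained at $\nu=1$ and are equal.

Suppose $\theta<\theta^*$, and let $\nu_0$ attain $R^*$. If the first term of $R^*$ is strictly smaller than the second at $\nu_0$, then (11) gives $C>R^*$. Otherwise $\nu_0\ne1$. Moving $\nu$ slightly toward $1$ then increases the second term, while by (11) $h(e^{-\nu})$ stays above it. Again $C>R^*$. ∎

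### 4.2 A Tight Linear Program

The decoder of [13] minimizes $\sum_iz_i$ over fractional covers of the positive tests. Reweighting its objective makes the optimum integral throughout the range of Theorem 6(a). Keep only the items with $A_i\subseteq Y$. Let $w_i=1$ for candidates and $w_i=\ln n$ for the other items, and solve
$$\min_{z\ge0}\ \sum_iw_iz_i\qquad\text{subject to}\qquad\sum_{i:\,t\in A_i}z_i\ge1\quad\text{for all }t\in Y.\tag{12}$$

**Theorem 8.** *Under the hypotheses of Theorem 6(a), the indicator of $S$ is the unique optimum of (12) with probability $1-o(1)$.*

*Proof.* Assume Properties 1–4 above. Each defective $i$ has at least $(\eta/2)\ln n$ private tests outside $Y_{\rm false}$. Define a dual solution $y\ge0$ by spreading $w_i$ evenly over these tests, with $y_t=0$ on all other tests. Then $\sum_{t\in A_i}y_t=w_i$ for every defective $i$, and $\sum_ty_t=\sum_{i\in S}w_i$.

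A non-defective candidate $j$ has $A_j\subseteq Y_{\rm false}$, so $\sum_{t\in A_j}y_t=0<w_j$. Any other non-defective $j$ has fewer than $r$ tests in $Y_{\rm miss}$, so
$$\sum_{t\in A_j}y_t\le\frac{|A_j|+r\ln n}{(\eta/2)\ln n}=O(\sqrt{\ln n})<w_j .$$
Thus $y$ is dual feasible, and the indicator of $S$ is optimal. By complementary slackness, every optimum vanishes on the non-defectives. The private tests then force $z_i\ge1$ on $S$, so the optimum is unique. ∎
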